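\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HC}{\mathrm{HC}^*_m}
\newcommand{\Hmix}{H_1^{(\mathrm{mix})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Detecting Maximal Coupling Watermarks:\\ An Elementary Proof via Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A watermark for a language model should remain detectable after the text is edited. For the maximal coupling watermark, Xie, Li, Mallick, Su and Zhang found the detection boundary and showed that higher criticism attains it while the sum test does not. Their proof uses expansions of the Hellinger affinity and the log-likelihood, together with a limit theorem for the standardized empirical process that rests on Brownian approximation and the Darling--Erd\H{o}s theorem. We give a short, self-contained proof that needs none of these. The main step controls higher criticism under the null hypothesis by the likelihood ratio of the watermark model itself, which is a martingale in the green list probability. The proof keeps the critical value $\sqrt{(2+\delta)\log\log m}$ for every $\delta>0$, and allows the green list probabilities to vary across tokens and to depend on the preceding text.
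\end{abstract}

\section{Introduction}
\label{sec:intro}

Text written by large language models is often hard to tell apart from human writing. Watermarking addresses this problem by making the sampled tokens depend on a secret key, so that a detector holding the key can test for the dependence \citep{kirchenbauer,li2025}. Users edit what a model writes, and each edit removes some of the evidence. It is therefore important to know how much evidence a detector needs.

\citet{xie} answered this question for their maximal coupling watermark. At step $t$, the key supplies a green list of tokens and a standard uniform variable $\zeta_t$. Let $a_t$ be the probability that the model assigns to the green list, written $P_{t,\mathcal G_t}$ in their paper. The decoder samples from the model restricted to the green list if $\zeta_t\le a_t$, and restricted to its complement otherwise. Given that the token is green, $\zeta_t$ is thus uniform on $[0,a_t]$. Suppose that a text has $m$ green tokens and that a fraction $\varepsilon_m$ of them keep the signal after editing. The detector must then decide between two hypotheses:
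\begin{enumerate}
\item[$H_0$:] $\zeta_1,\dots,\zeta_m$ are independent $U[0,1]$ variables;
\item[$\Hmix$:] $\zeta_t$ has conditional law $(1-\varepsilon_m)U[0,1]+\varepsilon_mU[0,a_t]$ for $t=1,\dots,m$.
\end{enumerate}
Their main theorem concerns the regime $\varepsilon_m\asymp m^{-p}$ and $1-a_t\asymp m^{-q}$.

\begin{theorem}[Informal; \citealp{xie}]
\label{thm:informal}
\leavevmode
\begin{enumerate}
\item If $2p+q>1$, no test does asymptotically better than guessing.
\item If $2p+q<1$, the likelihood ratio test and higher criticism both have vanishing errors.
\item The test based on $\sum_t\zeta_t$ has vanishing errors if $p+q<1/2$, and fails if $p+q>1/2$.
\end{enumerate}
\end{theorem}

The deepest step in the original proof is the control of the type I error of higher criticism (HC). It is quoted from \citet[Theorem 1.1]{donoho}, who in turn rely on \citet{jaeschke}, and through that work on a Brownian bridge approximation and the theorem of \citet{darling}.

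We replace this chain by a direct argument. If HC is large, then a likelihood ratio from the watermark model is large, unless some observation is exceptionally close to zero. For a fixed mixing weight, this likelihood ratio is a martingale in the green list probability, namely the one that \citet{reeve} used to prove the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. Only $O(\log m)$ mixing weights are needed, so a union bound produces the iterated logarithm with the right constant.

\medskip\noindent
\textbf{Our Contributions.} We prove all the formal statements behind Theorem~\ref{thm:informal}. The results belong to \citet{xie}, and our contribution is the simpler proof, summarized in Table~\ref{tab:compare}. Its only outside tools are Chebyshev's inequality, Doob's maximal inequality and, for the failure of the sum test, the central limit theorem for i.i.d.\ uniform variables.

\begin{table}[ht]
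\centering\small
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{xie} & This paper\\
\midrule
Undetectability & Hellinger expansion, Le Cam's inequality & One second moment\\
Likelihood ratio test & Mean and variance of the log-likelihood & One binomial count\\
Power of HC & A separate moment calculation & The same count\\
Type I error of HC & Brownian approximation, Darling--Erd\H{o}s & Doob's inequality, union bound\\
Unequal $a_t$ & Reduction to equal $a_t$ & Treated directly\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\textbf{Uniform Mixtures.} For $0<\varepsilon<1$ and $0<a\le1$, the law $(1-\varepsilon)U[0,1]+\varepsilon U[0,a]$ has density and distribution function
\[
f_{\varepsilon,a}(z)=1-\varepsilon+\varepsilon\,\frac{\one\{z\le a\}}{a},
\qquad
G_{\varepsilon,a}(z)=(1-\varepsilon)z+\varepsilon\min\{z/a,1\},
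\qquad 0\le z\le1.
\]
The function $G_{\varepsilon,a}(z)$ is continuous and strictly increasing in $z$, and nonincreasing in $a$.

\medskip\noindent
\textbf{Testing Errors.} Let $L=d\bP_1/d\bP_0$ be the likelihood ratio of the observations. If a test rejects with probability $\phi$, the sum of its type I and type II errors is
\begin{equation}
\label{eq:risk}
R(\phi)=\bE_0\phi+\bE_1(1-\phi)=1-\bE_0[\phi\,(L-1)].
\end{equation}
This identity shows that the likelihood ratio test $\phi=\one\{L\ge1\}$ minimizes $R$. By the Cauchy--Schwarz inequality, it also gives
\begin{equation}
\label{eq:cs}
|R(\phi)-1|^2\le\bE_0(L-1)^2=\bE_0L^2-1.
\end{equation}
The hypotheses \emph{merge} if $R\to1$ for every sequence of tests, and \emph{separate} if $R\to0$ for some sequence. Equivalently, their total variation distance tends to $0$ or to $1$, respectively.

\medskip\noindent
\textbf{Doob's Maximal Inequality.} If $M_1,\dots,M_n$ is a nonnegative martingale with mean one, then $\bP(\max_iM_i\ge K)\le1/K$ for every $K>0$.

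\section{Watermark Detection via Likelihood Ratios}
\label{sec:detection}

This section states the results, and Appendix~\ref{sec:proofs} proves them. The first four statements contain Theorem 3.4, Theorem 3.5, Proposition 3.6 and Theorem 3.7 of \citet{xie}, in that order.

\medskip\noindent
\textbf{Setup.} Fix $p,q>0$. Let $\varepsilon=\varepsilon_m\asymp m^{-p}$ and $\Delta=\Delta_m\asymp m^{-q}$ be deterministic numbers in $(0,1)$. Under $H_0$, the $\zeta_t$ are i.i.d.\ $U[0,1]$. Under $\Hmix$, they are adapted to a filtration $(\cF_t)$, the number $a_t\in(0,1]$ is $\cF_{t-1}$-measurable, and $\zeta_t$ has conditional density $f_{\varepsilon,a_t}$ given $\cF_{t-1}$. We write $\bP_0$ and $\bP_1$ for probabilities under the two hypotheses. Tests are based on $\zeta_1,\dots,\zeta_m$, and limits are taken as $m\to\infty$.

The setting analyzed by \citet{xie} is the case $\varepsilon=m^{-p}$, $\Delta=m^{-q}$, with given $a_t$ and independent $\zeta_t$. In that case $L=\prod_tf_{\varepsilon,a_t}(\zeta_t)$.

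\medskip\noindent
\textbf{Sparse Mixture Detection.} If too few tokens survive editing, detection is impossible even when each survivor carries a strong signal.

\begin{theorem}
\label{thm:impossible}
Let $r>0$ and $a_t\ge m^{-r}$ for all $t$. If $2p-r>1$, then $H_0$ and $\Hmix$ merge.
\end{theorem}

For weak signals, the answer is governed by $m\varepsilon^2\Delta\asymp m^{1-2p-q}$.

\begin{theorem}
\label{thm:boundary}
\leavevmode
\begin{enumerate}
\item If $2p+q<1$ and $a_t\le1-\Delta$ for all $t$, then $H_0$ and $\Hmix$ separate, and the likelihood ratio test has $R\to0$.
\item If $2p+q>1$ and $a_t\ge1-\Delta$ for all $t$, then $H_0$ and $\Hmix$ merge.
\end{enumerate}
\end{theorem}

In the first part, no watermarked observation can exceed $1-\Delta$. The number of observations below this point is therefore exactly binomial, whatever the $a_t$ are, and this count already separates the hypotheses.

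\medskip\noindent
\textbf{Sum Test.} Let $s=\sum_{t=1}^m\zeta_t$. The sum test with critical value $c$ rejects $H_0$ when $s\le c$.

\begin{proposition}
\label{prop:sum}
\leavevmode
\begin{enumerate}
\item If $p+q<1/2$ and $a_t\le1-\Delta$ for all $t$, then the sum test with $c=m/2-m\varepsilon\Delta/4$ has $R\to0$.
\item If $p+q>1/2$ and $a_t\ge1-\Delta$ for all $t$, then every sum test with $c\le m/2$ has power at most $1/2+o(1)$.
\end{enumerate}
\end{proposition}

\noindent
\textbf{Higher Criticism.} With $\zeta_{(1)}<\dots<\zeta_{(m)}$ denoting the order statistics, set
\[
\HC=\max_{1\le t\le m}\sqrt m\,\frac{t/m-\zeta_{(t)}}{\sqrt{\zeta_{(t)}(1-\zeta_{(t)})}}.
\]
This statistic scans all cut points, so it needs no knowledge of $\varepsilon$, $\Delta$ or the $a_t$.

\begin{theorem}[Adaptive optimality]
\label{thm:hc}
Let $2p+q<1$ and $a_t\le1-\Delta$ for all $t$. For each fixed $\delta>0$, the test that rejects $H_0$ when $\HC\ge\sqrt{(2+\delta)\log\log m}$ has $R\to0$.
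\end{theorem}

The power of HC comes from the binomial count above. Its type I error is controlled by the following finite-sample bound.

\begin{proposition}
\label{prop:null}
Let $m\ge1$, $\lambda\ge1$ and $\rho>1$, and put $\kappa=1-1/\rho$. Then
\[
\bP_0(\HC\ge\lambda)\le(1+\log_\rho m)\,e^{-\lambda^2/(2\rho^3)}+\frac{2}{\kappa^2\sqrt\lambda}+\frac1\lambda.
\]
\end{proposition}

\begin{remark}
We have corrected three misprints in the arXiv text of \citet{xie}. Their informal theorem has $p+2q$ in place of $2p+q$, and it has the sum test reject for large sums. On both points we follow their formal statements. Also, their display of $\HC$ omits the square root in the denominator, which is present in the standard definition and in the process used in their proof. The root is necessary. Without it, the statistic is at least $\sqrt m$ whenever $\zeta_{(1)}\le1/(2m)$, and the null probability of this event tends to $1-e^{-1/2}$.
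\end{remark}

\section{Conclusions}

The detection boundary of the maximal coupling watermark follows from a second moment and a binomial count. Adapting to the unknown parameters costs only a union bound over logarithmically many likelihood ratio martingales, so no limit theory for empirical processes is needed. The argument gives the upper bound on the null distribution of HC that the theorem requires. It does not give the finer limit law of \citet{jaeschke}, and its constants are not meant for calibrating tests on short texts.

\appendix
\section{Appendix}

\subsection{Related Works}

The closest precedent for Proposition~\ref{prop:null} is \citet{reeve}. Up to a change of parameter, the first part of Lemma~\ref{lem:lr} below is contained in Lemmas 1 and 2 of that paper. Reeve selects the parameter through a saddle point lemma, and then uses a geometric partition to obtain a variance-adaptive confidence band (Corollary 3 there). \citet{dumbgen} combine maximal inequalities with a partition of $(0,1)$ to control the Kullback--Leibler statistic of \citet{berk}, and they also use the integral formula in \eqref{eq:kl}. Both bands allow a deviation of order $(\log\log m)/m$ at points $x\asymp1/m$. After standardization this is of order $\log\log m$, which exceeds the threshold in Theorem~\ref{thm:hc}.

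What we add is to read the parameter of the martingale off the estimated number of signals, denoted by $D(x)$ below, and to partition the values of that estimate. No saddle point is then needed, and the non-Gaussian corrections are bounded by a geometric series. The estimate itself is familiar from multiple testing \citep{storey,meinshausen}, and the link between HC and a parametric mixture model is studied by \citet{porter}.

The other tools are standard. For the second moment method, see \citet{ingster}. Bounding the power of HC at a single cut point follows \citet{donoho}, and the choice $1-\Delta$ is that of \citet{xie}. The conditional probability integral transform is due to \citet{rosenblatt}. Our use of a filtration follows \citet{li2026}, who obtain the same two boundaries for the Gumbel-max watermark.

\subsection{Proofs for the Detection Results}
\label{sec:proofs}

For $0<x<1$, write
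\[
N(x)=\#\{t:\zeta_t\le x\},\qquad W(x)=\frac{N(x)-mx}{\sqrt{mx(1-x)}}.
\]
The observations are almost surely distinct and in $(0,1)$, so $\HC=\max_tW(\zeta_t)$. Under $\Hmix$, put
\[
U_t=G_{\varepsilon,a_t}(\zeta_t).
\]
Each $U_t$ is $\cF_t$-measurable and is uniform given $\cF_{t-1}$. Hence $U_1,\dots,U_m$ are i.i.d.\ $U[0,1]$.

\subsubsection{Undetectability.}

\begin{proof}[Proof of Theorem~\ref{thm:impossible} and of Theorem~\ref{thm:boundary}, part 2]
Suppose that $a_t\ge b>0$ for all $t$. For $a\ge b$,
\[
\int_0^1f_{\varepsilon,a}(z)^2\,dz=1+\varepsilon^2\,\frac{1-a}{a}\le1+\varepsilon^2\,\frac{1-b}{b}.
\]
The likelihood ratio $L$ is the product of the conditional densities of $\zeta_t$ given $\zeta_1,\dots,\zeta_{t-1}$. Each of these is an average of densities $f_{\varepsilon,a}$ with $a\ge b$, so by convexity it obeys the same bound. Integrating out $\zeta_m,\dots,\zeta_1$ in turn gives
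\[
\bE_0L^2\le\Big(1+\varepsilon^2\,\frac{1-b}{b}\Big)^m\le\exp\Big(m\varepsilon^2\,\frac{1-b}{b}\Big).
\]
The exponent is $O(m^{1-2p+r})$ for $b=m^{-r}$, and $O(m^{1-2p-q})$ for $b=1-\Delta$. It tends to zero under the respective assumptions, and \eqref{eq:cs} completes the proof.
\end{proof}

\subsubsection{Detection Boundary.}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}, part 1]
Let $x_*=1-\Delta$ and $\mu=\varepsilon\sqrt{m\Delta}\asymp m^{(1-2p-q)/2}$, so that $\mu\to\infty$. Since $a_t\le x_*$, we have $G_{\varepsilon,a_t}(x_*)=x_*+\varepsilon\Delta$. Under $\Hmix$, therefore,
\[
N(x_*)=\#\{t:U_t\le x_*+\varepsilon\Delta\}\sim\mathrm{Bin}(m,\,x_*+\varepsilon\Delta).
\]
This count has variance at most $m\Delta$, so $W(x_*)$ has mean $\mu/\sqrt{x_*}\ge\mu$ and variance at most $1/x_*$. Under $H_0$, $W(x_*)$ has mean $0$ and variance $1$. By Chebyshev's inequality,
\begin{equation}
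\label{eq:count}
\bP_0\big(W(x_*)\ge\mu/2\big)+\bP_1\big(W(x_*)<\mu/2\big)\le\frac4{\mu^2}+\frac4{x_*\mu^2}\longrightarrow0.
\end{equation}
Thus the hypotheses separate. By \eqref{eq:risk}, the likelihood ratio test does at least as well.
\end{proof}

\subsubsection{Sum Test.}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
If $a_t\le1-\Delta$, then $U_t\ge G_{\varepsilon,1-\Delta}(\zeta_t)$, so $\zeta_t\le Y_t:=G_{\varepsilon,1-\Delta}^{-1}(U_t)$. The $Y_t$ are i.i.d.\ in $[0,1]$ with mean $(1-\varepsilon\Delta)/2$. The type I error equals $\bP_1(\sum_tU_t\le c)$, and the type II error is at most $\bP_1(\sum_tY_t>c)$. Both sums have variance at most $m/4$, and $c$ lies midway between their means, at distance $m\varepsilon\Delta/4$ from each. Chebyshev's inequality gives $R\le8/(m\varepsilon^2\Delta^2)$, which tends to zero when $p+q<1/2$.

If $a_t\ge1-\Delta$, then $U_t-\zeta_t=\varepsilon(\min\{\zeta_t/a_t,1\}-\zeta_t)\le\varepsilon(1-a_t)\le\varepsilon\Delta$. Hence, for $c\le m/2$,
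\[
\bP_1(s\le c)\le\bP_1\Big(\sum_tU_t\le\frac m2+m\varepsilon\Delta\Big).
\]
When $p+q>1/2$ we have $m\varepsilon\Delta=o(\sqrt m)$, so the right side tends to $1/2$ by the central limit theorem.
\end{proof}

\subsubsection{Higher Criticism.}

For $0<x<1$ and $0<\theta<m$, define
\[
D(x)=\frac{N(x)-mx}{1-x},\qquad V(x)=\frac{mx}{1-x},\qquad L_\theta(x)=\prod_{t=1}^mf_{\theta/m,\,x}(\zeta_t).
\]
Note that $W=D/\sqrt V$ and $D\le m$. The product $L_\theta(x)$ is the likelihood ratio for a watermark with green list probability $x$ and $\theta$ surviving tokens on average. In that model, $D(x)$ is an unbiased estimate of $\theta$.

\begin{lemma}
\label{lem:lr}
Let $0<\theta<m$.
\begin{enumerate}
\item For every $u>0$, \ $\bP_0\big(\sup_x\log L_\theta(x)\ge u\big)\le e^{-u}$.
\item If $D(x)\ge\theta$, then $\displaystyle\log L_\theta(x)\ge\frac{\theta^2}{2(V(x)+\theta)}$.
\end{enumerate}
\end{lemma}

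\begin{proof}
The $\sigma$-fields $\cH_x=\sigma(\max\{\zeta_t,x\}:t\le m)$ grow as $x$ decreases. Under $H_0$, given $\cH_x$, the observations above $x$ are known and the others are independent and uniform on $[0,x]$. For $x'<x$, the factors of $L_\theta(x')$ are thus conditionally independent, and
\[
\bE_0\Big[\frac{\one\{\zeta_t\le x'\}}{x'}\,\Big|\,\cH_x\Big]=\frac{\one\{\zeta_t\le x\}}{x}.
\]
So $L_\theta(x)$ is a nonnegative martingale with mean one as $x$ decreases. Apply Doob's inequality on finite sets increasing to the rationals in $(0,1)$. Since $L_\theta$ is right-continuous, we get $\bP_0(\sup_xL_\theta(x)>K)\le1/K$. Letting $K\uparrow e^u$ proves the first part.

For the second part, put $y=x+\theta(1-x)/m\in(x,1)$. The factor of $L_\theta(x)$ with index $t$ equals $y/x>1$ if $\zeta_t\le x$, and $(1-y)/(1-x)<1$ otherwise. The condition $D(x)\ge\theta$ says that $N(x)\ge my$. Hence
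\begin{equation}
\label{eq:kl}
\log L_\theta(x)\ge my\log\frac yx+m(1-y)\log\frac{1-y}{1-x}
=m\int_x^y\frac{y-z}{z(1-z)}\,dz\ge\frac{m(y-x)^2}{2y(1-x)},
\end{equation}
because $z(1-z)\le y(1-x)$ on $[x,y]$. It remains to substitute $y-x=(1-x)\theta/m$ and $y=(1-x)(V(x)+\theta)/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
If $\HC\ge\lambda$, then some observation $x$ satisfies $D(x)>0$ and $V(x)\le D(x)^2/\lambda^2$.

Suppose first that $D(x)\le\sqrt\lambda$. Then $mx\le V(x)\le1/\lambda$, so one of the $m$ observations lies in $[0,1/(m\lambda)]$. This event has probability at most $1/\lambda$.

Otherwise $\sqrt\lambda<D(x)\le m$, so $\theta<D(x)\le\rho\theta$ for some $\theta$ in the deterministic set
\[
\Theta=\{\rho^j\sqrt\lambda:j=0,1,2,\dots\}\cap(0,m),\qquad|\Theta|\le1+\log_\rho m.
\]
For this $\theta$ we have $V(x)\le\rho^2\theta^2/\lambda^2$, and therefore
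\[
\frac{V(x)+\theta}{\theta^2}\le\frac{\rho^2}{\lambda^2}+\frac1\theta
=(1-\kappa)\cdot\frac{\rho^3}{\lambda^2}+\kappa\cdot\frac1{\kappa\theta}
\le\max\Big\{\frac{\rho^3}{\lambda^2},\frac1{\kappa\theta}\Big\}.
\]
The second part of Lemma~\ref{lem:lr} now gives $\log L_\theta(x)\ge\min\{\lambda^2/(2\rho^3),\,\kappa\theta/2\}$. By the first part, the probability that this holds for some $x$ and some $\theta\in\Theta$ is at most
\[
\sum_{\theta\in\Theta}\Big(e^{-\lambda^2/(2\rho^3)}+e^{-\kappa\theta/2}\Big)
\le|\Theta|\,e^{-\lambda^2/(2\rho^3)}+\sum_{j\ge0}\frac{2}{\kappa\rho^j\sqrt\lambda}
=|\Theta|\,e^{-\lambda^2/(2\rho^3)}+\frac{2}{\kappa^2\sqrt\lambda},
\]
where we used $e^{-v}\le1/v$ for $v>0$. Adding the two cases proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hc}]
Let $\lambda=\sqrt{(2+\delta)\log\log m}$, and fix $\rho>1$ with $2\rho^3<2+\delta$. By Proposition~\ref{prop:null}, the type I error is
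\[
O\big((\log m)^{1-(2+\delta)/(2\rho^3)}\big)+O(\lambda^{-1/2})\longrightarrow0.
\]
For the type II error, take $x_*$ and $\mu$ as in \eqref{eq:count}. Since $\mu$ grows like a power of $m$, eventually $\mu/2\ge\lambda>0$, and so $\bP_1(W(x_*)\ge\lambda)\to1$. On this event, $k=N(x_*)\ge1$ and $\zeta_{(k)}\le x_*$. The function
\[
z\longmapsto\frac{k-mz}{\sqrt{z(1-z)}}=k\sqrt{\frac{1-z}{z}}-(m-k)\sqrt{\frac{z}{1-z}}
\]
is decreasing on $(0,1)$. Hence $\HC\ge W(\zeta_{(k)})\ge W(x_*)\ge\lambda$, and the test rejects.
\end{proof}

\end{document}
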